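# Cert-Test: An Alternative Annotator Test of Consensus Accuracy That Is Valid Without a Noise Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Large language models (LLMs) are accepted in place of human annotators when they preserve inter-annotator agreement. Agreement is a proxy for another question: does the LLM make fewer errors than a human? We test this directly, from $N$ independent items with $k$ anonymous annotations each and no gold labels. We take the correct label to be the plurality label of the annotator population, and an item's annotations to be independent draws from that population. We require level $\alpha$ at every $N$, for every pattern of item difficulty and LLM error.

We characterize the populations at which such a test can have power. Under the instance-dependent Dawid–Skene model with invertible confusion matrices, four annotations suffice to accept every better LLM as $N$ grows, and three do not. More generally, if the hidden item types admit polynomial interpolation in degree $g-1$, the worst-case requirement is exactly $2g$ annotations.

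Our main result is the minimax rate. Suppose that the types are well conditioned, are not rare, vary in a Lipschitz way over Hilbert-space features of intrinsic dimension $d$, and describe the items up to error $\delta$. Up to logarithmic factors, the smallest advantage that can always be certified is
$$N^{-1/2}+N^{-\kappa/d}+\delta^{\kappa},\qquad \kappa=2\lfloor k/(2g)\rfloor .$$
The Cert-Test attains this rate without knowing $d$ or $\delta$, and remains valid when these regularity conditions fail.

## 1 Introduction

Researchers who delegate annotation to an LLM need evidence that the labels will not get worse. Often there are no gold labels, and the only reference is a few human annotations per item, from annotators who are not identified. The AltRA-Test (Omar et al., 2026) was designed for this setting. It substitutes the LLM for one human in each panel and checks that inter-annotator agreement (IAA) does not fall by more than a margin.

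Its authors point out that IAA does not measure whether the LLM is closer than a human to the correct label, and they examine that question by simulation. Outside the simulated noise models, the two criteria can disagree. Section 4 gives a task in which the LLM raises IAA at every panel size while making one sixth more errors than a human. With three annotations per item, its data have exactly the distribution of a simulated task in which the LLM is better.

Fitting a noise model does not settle the matter, since both tasks fit the same model perfectly. We therefore ask for a test that controls false acceptance without a noise model, and that still accepts better LLMs when a model happens to hold. In this work we construct such a test and determine how many annotations and items it needs. Throughout, the correct label is the population plurality, items are independent, and annotations are independent given the item.

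We establish three results.

1. **What can be certified.** Every population has a certifiable gap $\Delta_k$. One valid test is consistent wherever $\Delta_k>0$, and no valid test has power above $\alpha$ elsewhere (Theorem 1).
2. **How many annotations are needed.** Suppose that items with the same features fall into finitely many hidden types, none of them tied, that admit interpolation in degree $g-1$. Then $2g$ annotations certify the whole true gap, and in the worst case $2g-1$ do not (Theorem 2). The nonsingular Dawid–Skene model has $g=2$ for any number of labels.
3. **How many items are needed.** Under the regularity conditions of Section 3.3, we determine the minimax rate up to logarithms (Theorem 3). Its exponent is a step function of the panel size. In the Dawid–Skene case, seven annotations give the same exponent as four, and the eighth doubles $\kappa$.

## 2 Related Work

**Testing whether LLMs can replace annotators.** The Alt-Test (Calderon et al., 2025) and the AltRA-Test have hypotheses stated in terms of agreement. Xu et al. (2023) bound true accuracies by agreement rates, assuming positively correlated annotators and a model that remains predictive where the reference errs. We place no condition on the LLM's errors.

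**Latent-class models.** In the model of Dawid and Skene (1979), three conditionally independent labels identify the error rates under rank conditions (Allman et al., 2009). Egami and Shin (2026) let these rates depend on item features and obtain asymptotically normal inference without gold labels. These guarantees require the model to hold. Mohammadi (2026) documents how the estimates fail when it does not. We use a model only for power.

**Mixtures determined by few observations.** The closest earlier result is due to Vandermeulen and Scott (2019). Among finite mixtures, one with $m$ components is determined by $2m$ observations per group, and one with linearly independent components is determined by four. Both counts are tight. The sufficiency part of Theorem 2 is a form of this determinacy, which has roots in the moment problem (Karlin and Studden, 1966). We add its necessity for the sign of the accuracy gap and, principally, the quantitative theory in Theorem 3.

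**Distribution-free inference from repeated labels.** Lin et al. (2026) bracket majority-vote accuracy between polynomials. They obtain minimax rates under a margin condition, without features, where consistency requires a growing number of answers per item. Johnson et al. (2024) use two labels to bound the error of a probability predictor. Learning a feature-dependent dual bound, which is valid however poorly it is learned, appears in Ji et al. (2023), and Theorem 1 applies that principle.

Our proofs also use statistically equivalent blocks (Tukey, 1947), higher-order bias correction (Robins et al., 2008; Koltchinskii and Li, 2023), and moment matching of Poisson intensities (Wu and Yang, 2016).

## 3 Method

**Setup and notations.** There are $L\ge2$ labels. Each item has:

- observed features $X$ in a separable metric space $(\mathcal X,\rho)$, which may be constant;
- an LLM label $F$;
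- a hidden distribution $p$ of the labels that the annotator population would give it;
- a hidden consensus label $Y$ with $p_Y=\max_a p_a$, with ties resolved arbitrarily.

Given these, the annotations $H_1,\dots,H_k$ are independent draws from $p$. Their order carries no information, so an anonymous bag of labels suffices. We observe $N\ge2$ independent copies of $(X,O)$, where $O=(F,H_1,\dots,H_k)$.

A *population* $\mu$ is any joint law of $(X,p,Y,F)$. For a margin $c\in[0,1]$, its *accuracy gap* is
$$\Delta(\mu)=(1+c)\Pr(H_1\ne Y)-\Pr(F\ne Y).$$
With $c=0.1$, a positive gap means that the LLM makes less than 10% more errors than a human. Fix $\alpha\in(0,1/4]$. A test is *valid* if the LLM passes with probability at most $\alpha$ for every $N$ and every population with $\Delta\le0$.

### 3.1 Safe Scores and Hidden Types

**Safe scores.** Write $\xi=(p,Y,F)$ for the state of an item and $P_\xi$ for the law of $O$ given $\xi$. Then $\Delta=\mathbb E\varphi(\xi)$, where
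$$\varphi(\xi)=(1+c)(1-p_Y)-\mathbf 1\{F\ne Y\}.$$
A *score* $s$ is a real function of $O$. It is *safe* if its mean satisfies $\langle s,P_\xi\rangle\le\varphi(\xi)$ for every state. The expectation of a safe score is a lower bound on $\Delta$ in every population, even if the score is chosen as a function of $X$.

**Hidden types.** A *list* $C=(C_1,\dots,C_m)$ consists of probability vectors, each with a unique largest entry. It has *order at most $g$* if there are polynomials $\ell_i$ of degree at most $g-1$ with $\ell_i(C_j)=\mathbf 1\{i=j\}$. A population has order at most $g$ if, for almost every $x$, the law of $p$ given $X=x$ is supported on such a list. The LLM is unrestricted.

| Human responses given the features | Order at most | Annotations that suffice |
|---|---|---|
| $p$ is determined by $X$ | 1 | 2 |
| Dawid–Skene: $p$ is column $Y$ of an invertible confusion matrix $C(X)$ | 2 | 4 |
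| $p$ takes any $m$ values | $m$ | $2m$ |

In the second row, take $\ell(p)=C(X)^{-1}p$. In the third, take products of $m-1$ affine functions.

### 3.2 The Cert-Test

Let $k\ge2g$ and $\kappa=2\lfloor k/(2g)\rfloor$, and fix $\gamma>0$. A list of order at most $g$ is *regular* if the largest entry of each $C_i$ exceeds the others by at least $\gamma$, and the $\ell_i$ can be chosen with coefficients in $[-1/\gamma,1/\gamma]$. Let $\Theta$ be the set of pairs $\theta=(w,C)$, where $C$ is regular and $w$ is a probability vector with all $w_i\ge\gamma$. The corresponding law of the $k$ human labels is $M(\theta)=\sum_iw_iC_i^{\otimes k}$.

**Local scores.** Each list has a safe score that loses only $O(\operatorname{dist}(p,C)^\kappa)$ (Lemma 1). Within a fixed radius $R$ of any $M(\theta)$, this score is an analytic function $G$ of the law of the human labels (Lemma 2).

**Small blocks.** We estimate $G$ in blocks of about $\log N$ similar items. A plug-in estimate from so few items would be badly biased. We therefore estimate the Taylor series of $G$ term by term from independent subsamples. The remaining noise averages out over the blocks.

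> **Algorithm 1: Cert-Test.** The constants $R$, $n_0$ and $K_\alpha$ depend only on $L,k,g,\gamma,c,\alpha$.
>
> 1. Set $D=\lceil\log_2N\rceil$, $n=3n_0D$ and $J=\lfloor N/(2n+2)\rfloor$. If $J=0$, do not pass. Give each item an independent uniform tag to break distance ties.
> 2. Let $x_1$ be the features of the first item. The next $J(n+1)-1$ items are for training.
> 3. For $j=1,\dots,J-1$, rank the unused training items by distance to $x_j$. The first $n$ form sample $j$. The next one is discarded, and its features become $x_{j+1}$. Block $B_j$ consists of all uncovered feature–tag pairs that rank before this item. Block $B_J$ is the rest of the space, and sample $J$ is the last $n$ training items.
> 4. From each sample, in its original order, take two parts of size $n_0D$ and $D-1$ parts of size $n_0$. Let $\hat M_0,\dots,\hat M_D$ be their empirical laws of $(H_1,\dots,H_k)$.
> 5. If no $M(\theta)$ is within $\ell_1$-distance $R/4$ of $\hat M_0$, set $\hat s_j\equiv-1$. Otherwise take the map $G$ of such a $\theta$ and set
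> $$\hat s_j=\sum_{r=0}^{D}\frac1{r!}\,G^{(r)}(\hat M_0)\big[\hat M_1-\hat M_0,\dots,\hat M_r-\hat M_0\big].$$
> 6. Score each remaining item with the $\hat s_j$ of its block, and let $\hat\Delta$ be the mean. **Return** pass if $\hat\Delta>K_\alpha/\sqrt N$.

### 3.3 Validity and Optimality

**Regularity conditions.** Norms are $\ell_1$ unless marked otherwise. For $d>0$ and $\delta\in[0,1]$, a population belongs to $\mathcal P(d,\delta)$ if there are a hidden type $I\in\{1,\dots,m\}$, a set $\mathcal S$ containing $X$ almost surely, and lists $C(x)$ for $x\in\mathcal S$, such that:

- **(A1)** each $C(x)$ is regular, and $\Pr(I=i\mid X)\ge\gamma$ for all $i$;
- **(A2)** $\|C_i(x)-C_i(x')\|\le\rho(x,x')$, and for each $t\in(0,1]$ at most $t^{-d}$ closed balls of radius $t$ cover $\mathcal S$;
- **(A3)** $\mathbb E\|p-C_I(X)\|^\kappa\le\delta^\kappa$.

The type frequencies, the feature distribution and the LLM's behavior need not be smooth. Let $\varepsilon_N^*$ be the infimum of all $\varepsilon>0$ for which some valid test passes with probability at least $1-\alpha$ at every $\mu\in\mathcal P(d,\delta)$ with $\Delta(\mu)\ge\varepsilon$.

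**The minimax rate.** The Cert-Test is valid without (A1)–(A3). For sufficiently small fixed $\gamma$ and features in the Hilbert space $\ell^2$,
$$\frac1K\Big(N^{-1/2}+\frac{N^{-\kappa/d}}{\log^2N}+\delta^\kappa\Big)\le\varepsilon_N^*\le K\Big(N^{-1/2}+\Big(\frac{\log N}N\Big)^{\kappa/d}+\delta^\kappa\Big).$$
The Cert-Test attains the upper bound in every feature space. When $\delta=0$, the rate $N^{-1/2}$ is thus attainable if $2\kappa>d$. It is unattainable if $2\kappa<d$, even for features in $[0,1]^d$. For $g=2$, this compares $4\lfloor k/4\rfloor$ with $d$. Appendix A contains the formal statements and proofs.

## 4 Analysis of a Binary Task

**Agreement can accept a worse LLM.** Let $L=2$, with $F$ uniform and independent of $p_F$, the share of annotators who agree with the LLM. The table gives two laws for $p_F$.

| $p_F$ | 0 | 1/4 | 1/2 | 3/4 | 1 | Human error | LLM error |
|---|---|---|---|---|---|---|---|
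| Population A | 0 | 0.20 | 0 | 0.80 | 0 | 0.25 | 0.20 |
| Population B | 0.05 | 0 | 0.30 | 0.60 | 0.05 | 0.30 | 0.35 |

Population A is the basic simulation of Omar et al. with a uniform label prior and noise levels $(\eta_h,\eta_f)=(0.5,0.4)$. In B, ties are resolved against the LLM. At $c=0.1$, the gap is $0.075$ in A and $-0.02$ in B.

In both populations, Krippendorff's coefficient is $1/4$ for human panels and $1/4+0.1/k$ for mixed panels. By its consistency theorem, the AltRA-Test accepts both LLMs with probability tending to one, at every panel size.

**Three annotations cannot separate the two.** The rows differ by $0.05\,(1,-4,6,-4,1)$, which annihilates cubic polynomials. The data therefore have the same law when $k\le3$. The tie is inessential: move the middle point slightly below $1/2$ and solve again for the four weights of B.

**Four annotations can.** Let $u=2p_F-1$ and
$$A_j=\mathbb E\prod_{i\le j}\big(2\cdot\mathbf 1\{H_i=F\}-1\big)=\mathbb Eu^j .$$
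Every binary population with $A_2>0$ satisfies
$$\Pr(H_1\ne Y)\ge\frac{1-\sqrt{A_2}}2,\qquad \Pr(F\ne Y)\le\frac{A_4}{2A_2^2}-\frac{3A_1A_2-A_3}{4A_2^{3/2}}.$$
The first bound is $\mathbb E|u|\le\sqrt{A_2}$. For the second, put $v=u/\sqrt{A_2}$ and take expectations in
$$2\cdot\mathbf 1\{F=Y\}-1\ \ge\ \tfrac12(3v-v^3)-(1-v^2)^2 .$$
The right side is at most $1$ for $v\ge0$. For $v\le0$ it equals $-1+(1+v)^2[1-v/2-(1-v)^2]\le-1$.

Both bounds are equalities when $|u|$ is constant. In A they return exactly $0.25$ and $0.20$, without assuming the model that generated A.

## 5 Conclusion

An LLM's accuracy against the annotator consensus can be tested from anonymous annotations without trusting a noise model. For full power under the nonsingular Dawid–Skene model, the price is a fourth annotation per item. Under (A1)–(A3), the exponent of the optimal rate improves only at multiples of $2g$ annotations.

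The guarantees have limits. They cannot detect an error made by the plurality itself. They assume independent items, which excludes a small recurring panel with personal biases. The constants in Algorithm 1 come from a compactness argument and are not tuned for small samples, and we report no experiments. A logarithmic gap remains in the middle term of the rate.

## A Theoretical Guarantees

Constants $K$ may change between occurrences and never depend on $N$, $\delta$ or the population. In Theorem 3 they depend only on $L,k,g,\gamma,c,\alpha,d$. For a finite signed measure $\nu$ on states, let $P_\nu=\int P_\xi\,d\nu$ and let $\|\nu\|$ be its total variation norm.

Every function $\psi(p,F)$ that is a polynomial of degree at most $k$ in $p$ is the mean of a score. To obtain the score, replace each monomial $p_{a_1}\cdots p_{a_j}$ by $\mathbf 1\{H_1=a_1,\dots,H_j=a_j\}$. Since $-1\le\varphi\le2$, the constant score $-1$ is safe.

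### A.1 The Certifiable Gap

Define $\Delta_k(\mu)$ as the infimum of $\Delta(\mu')$ over all populations $\mu'$ with the same law of $(X,O)$ as $\mu$.

**Theorem 1 (What can be certified).** *Fix $k\ge1$. There is a valid test that passes with probability tending to one at every population with $\Delta_k>0$. At a population with $\Delta_k\le0$, every valid test passes with probability at most $\alpha$, for every $N$.*

*Proof.* The states form a compact space on which $\varphi$ and $P_\xi$ are continuous, because $Y$ is a coordinate of the state. Hence
$$V(P)=\min\Big\{\int\varphi\,d\nu:\ \nu\text{ a probability measure},\ P_\nu=P\Big\}$$
is convex and lower semicontinuous, with value $+\infty$ where the set is empty. It is therefore the supremum of its affine minorants. On probability vectors these are exactly the maps $P\mapsto\langle s,P\rangle$ with $s$ safe. So $V(P)=\sup_j\langle s_j,P\rangle$ for a dense sequence of safe scores $s_j$.

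Let $P_x$ be the law of $O$ given $X=x$. Every admissible $\mu'$ has $\Delta(\mu')\ge\mathbb EV(P_X)$. A continuous function on a compact metric space has a Borel choice of minimizers over the fibers of a continuous map (Brown and Purves, 1973). Choosing the minimizer $\nu$ in this way gives a population with equality. Thus
$$\Delta_k(\mu)=\mathbb EV(P_X),\tag{1}$$
and the infimum is attained. If it is nonpositive, a null population produces the same data. This proves the second claim.

For the first claim, fix a countable algebra generating the Borel sets of $\mathcal X$. Enumerate as $S_1,S_2,\dots$ the rules that partition $\mathcal X$ into finitely many sets of this algebra and apply one of the $s_j$ on each. Every population has $\mathbb ES_j(X,O)\le\Delta$.

By monotone convergence, $\mathbb E\max_{j\le r}\langle s_j,P_X\rangle$ increases to $\Delta_k$. For fixed $r$, the partition given by the maximizing index can be approximated in measure from the algebra. Hence $\sup_j\mathbb ES_j=\Delta_k$.

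Pass if, for some $j\le N$, the sample mean of $S_j$ exceeds $\|S_j\|_\infty\sqrt{2\log(2^j/\alpha)/N}$. Hoeffding's inequality and a union bound give validity. The law of large numbers gives consistency when $\Delta_k>0$. ∎

### A.2 Polynomial Scores

Let $k\ge2g$, so that $\kappa\ge2$ is even and $g\kappa\le k$. Write $\operatorname{dist}(p,C)=\min_i\|p-C_i\|$.

**Lemma 1 (Scores from lists).** *Let $C^0$ be a list of order at most $g$. There are a constant $K$ and a bounded holomorphic map $C\mapsto s_C$ on a neighborhood of $C^0$ in $\mathbb C^{mL}$ such that, for real $C$, the score $s_C$ is real and every state satisfies*
$$0\le\varphi(\xi)-\langle s_C,P_\xi\rangle\le K\operatorname{dist}(p,C)^\kappa .$$

*Proof.* Let $\ell^0=(\ell^0_i)_i$ be interpolation polynomials for $C^0$. Replacing the last one by one minus the sum of the others, assume $\sum_i\ell_i^0=1$.

The matrix $Z(C)=(\ell_i^0(C_j))_{ij}$ is invertible near $C^0$ and has unit column sums. So $\ell=Z(C)^{-1}\ell^0$ satisfies $\ell_i(C_j)=\mathbf 1\{i=j\}$ and $\sum_i\ell_i=1$.

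Let $y_i$ be the plurality label of $C_i^0$, and put $\varphi_i=(1+c)(1-p_{y_i})-\mathbf 1\{F\ne y_i\}$. Let $T_i$ be the Taylor polynomial in $p$, of degree $\kappa-1$, of $\varphi_i/\ell_i^\kappa$ at $C_i$. Define
$$T=\sum_i\ell_i^\kappa T_i,\qquad Q=\sum_i\ell_i^2\sum_a(p_a-C_{ia})^2 .$$
Then $\deg T\le g\kappa-1$ and $\deg Q\le2g$, and their coefficients are holomorphic in $C$.

Shrink the neighborhood and take $C$ real. There is $t_0>0$ such that $\|p-C_i\|\le t_0$ forces $Y=y_i$ and $\ell_i(p)\ge1/2$. In that case $\ell_i^\kappa T_i=\varphi+O(\|p-C_i\|^\kappa)$, and $\ell_j(p)=O(\|p-C_i\|)$ for $j\ne i$. When $\operatorname{dist}(p,C)>t_0$, all terms are bounded. Hence, for every state,
$$|T-\varphi|+Q^{\kappa/2}\le K\operatorname{dist}(p,C)^\kappa .$$

Some $|\ell_i(p)|$ is at least $1/m$, so $Q\ge\operatorname{dist}(p,C)^2/(m^2L)$. Therefore $|T-\varphi|\le\Lambda Q^{\kappa/2}$ for a constant $\Lambda$. The polynomial $T-\Lambda Q^{\kappa/2}$ has degree at most $k$, and we let $s_C$ be its score. ∎

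**Lemma 2 (Scores from label laws).** *There are $R,K>0$ with the following property. For each $\theta^0\in\Theta$ there is a holomorphic map $G$, with $\|G\|_\infty\le K$, on the complex ball of radius $R$ about $M(\theta^0)$. For real $M$ in this ball, $G(M)$ is a safe score. If $\theta=(w,C)\in\Theta$ also has $M(\theta)$ in the ball, then every state satisfies*
$$\varphi(\xi)-\langle G(M),P_\xi\rangle\le K\big(\operatorname{dist}(p,C)+\|M-M(\theta)\|\big)^\kappa .$$

*Proof.* The set $\Theta$ is compact, since $m\le1/\gamma$ and its defining conditions are closed and bounded. It suffices to allow $R$ and $K$ to depend on $\theta^0=(w^0,C^0)$. A finite cover of $M(\Theta)$ by balls of half the radius then makes them uniform.

Consider the vector of polynomials
$$v(p)=\big(\ell_i^0(p),\ \ell_i^0(p)^2(p-C_i^0)\big)_{i\le m}.$$
Its degree is at most $2g-1\le k$, so $v(p)=\mathcal Lp^{\otimes k}$ on the simplex for a real linear map $\mathcal L$. Put $\Phi(w,C)=\sum_jw_jv(C_j)$, a polynomial map from $\mathbb C^{m+mL}$ to itself.

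At $\theta^0$, the differentials of the second components of $\Phi$ are $w_i^0\,dC_i$. Those of the first components are $dw_i$ plus terms in $dC$. The derivative is thus invertible, and $\Phi$ has a holomorphic local inverse that is real on real inputs. Let $\Gamma(M)$ be the $C$-part of $\Phi^{-1}(\mathcal LM)$, and set $G(M)=s_{\Gamma(M)}$. By Lemma 1, this score is safe for real $M$ near $M(\theta^0)$.

Suppose that $\theta\in\Theta$ has $M(\theta)=M(\theta^0)$. The polynomial $Q$ built from $C^0$ has degree at most $k$, so $\sum_jw_jQ(C_j)=0$. Each of the distinct vectors $C_j$ is then one of the $C^0_i$. Integrating $\ell_i^0$ shows that the weights agree, so $\theta$ is a reordering of $\theta^0$.

By compactness, for small $R$ every $\theta\in\Theta$ with $M(\theta)$ in the ball is, after reordering, in the neighborhood where $\Phi$ was inverted. Since $\Phi(\theta)=\mathcal LM(\theta)$, we get $\Gamma(M(\theta))=C$. The claim follows from Lemma 1, because $\Gamma$ is Lipschitz on a small ball. ∎

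### A.3 Indistinguishable Populations

Here $k\ge1$ is arbitrary, so $\kappa=2\lfloor k/(2g)\rfloor$ may be zero. For $u\in[-1,1]\setminus\{0\}$, identify $u$ with the state that has
$$p(u)=\Big(\frac{1+u}2,\frac{1-u}2,0,\dots,0\Big),\qquad F=1 .$$
Then $P_u$ is a polynomial of degree at most $k$ in $u$, and
$$\varphi(u)=\frac{(1+c)(1-u)}2-\big(1-(1+c)u\big)\mathbf 1\{u<0\}.\tag{2}$$

Fix $-1\le z_0<b_1<z_1<\dots<b_g<z_g\le1$. If $g=1$, require $z_0<0$ and $b_1=1/2$. If $g\ge2$, require $z_1<0$ and $b_2=1/2$. Put $a_0=\min_i(z_i-b_i)/2$. For $0<a\le a_0$, *cluster* $i$ consists of the points $b_i+ja/(\kappa+1)$ for $j=0,\dots,\kappa$.

**Lemma 3 (Hidden errors).** *There are a signed measure $\tau$ on the clusters and a nonnegative measure $\nu$ on $\{z_0,\dots,z_g\}$ such that*
$$P_\tau=P_\nu,\qquad\int\varphi\,d(\tau-\nu)=1,\qquad\|\tau\|\le Ka^{-\kappa},\qquad\|\nu\|\le K .$$

*Proof.* Call the cluster points and the $z_i$ nodes. Let $W$ be the monic polynomial with these roots, and let $\omega$ give mass $1/W'(u)$ to each node $u$. Integration against $\omega$ is the divided difference on $g\kappa+2g+1$ nodes. It annihilates polynomials of degree at most $g\kappa+2g-1$, and this number is at least $k$.

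Each $z_i$ has an even number of nodes to its right, so its mass is positive. This mass is at most $K$. Each cluster point has mass at most $Ka^{-\kappa}$ in absolute value.

The number of positive nodes is even and at least two. By (2), $-\int\varphi\,d\omega$ is therefore the divided difference, over the negative nodes, of
$$h(u)=\frac{1-(1+c)u}{\prod_{v>0}(v-u)}=\Big(1+c+\frac{(1-c)/2}{1/2-u}\Big)\prod_{v>0,\ v\ne1/2}\frac1{v-u},$$
where $v$ ranges over nodes. On $[-1,0]$, every factor and all its derivatives are nonnegative. The $r$-th derivative of $1/(v-u)$ is at least $r!\,2^{-r-1}$. The product rule and the mean value theorem for divided differences give $-\int\varphi\,d\omega\ge1/K$.

Write $\omega/|\int\varphi\,d\omega|=\nu-\tau$, with $\nu$ the part on the $z_i$. ∎

**Profiles.** We next express $\tau$ through populations that follow the model. Let $C^0$ consist of $p(b_1),\dots,p(b_g)$ and, if $g\ge2$, the vertices of the simplex for labels $3,\dots,L$. For a cluster point $u$, obtain $C^u$ by replacing the corresponding $p(b_i)$ by $p(u)$.

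These lists have order at most $g$: use homogeneous polynomials of degree $g-1$ in $(p_1,p_2)$ and the coordinates $p_3,\dots,p_L$. They are regular for all $\gamma\le\gamma_0$, where $\gamma_0=\gamma_0(L,k,g)\le1/(2m)$. For $g=2$ they are Dawid–Skene confusion matrices.

A *profile* is one of the following laws on states.

- The law $\beta_u$ draws $p$ uniformly from $C^u$ and sets $F=Y$.
- The law $\beta_u'$ is the equal mixture of $\beta_u$ and the point mass at state $u$.
- The law $\beta^\eta$ draws $p$ uniformly from $C^0$. It sets $F=Y$ with probability $1-\eta$, and otherwise draws a wrong label uniformly.

Every profile gives each type probability at least $\gamma_0$. The point mass at $u$ equals $2\beta'_u-\beta_u$. Hence there is a signed measure $\tau'$ on finitely many profiles with $\int\beta\,d\tau'(\beta)=\tau$ and $\|\tau'\|\le Ka^{-\kappa}$.

The gap of $\beta^\eta$ is $\eta_0-\eta$ for a constant $\eta_0\in(0,1)$. We fix a small constant $\zeta>0$. In the mixtures below, $\beta^\eta$ has weight at least $1-\zeta$, while the target gap and all other contributions to the gap are $O(\zeta)$. We can therefore reach the target with some $\eta\in[\eta_0/2,(1+\eta_0)/2]$.

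**A basic pair.** Take $\varepsilon=a^\kappa/K_1$, with $K_1$ so large that $\varepsilon(1+\|\tau'\|+\|\nu\|)\le\zeta$. With constant features, define
$$\pi_1=(1-\varepsilon\|\tau'\|)\,\delta_{\beta^\eta}+\varepsilon|\tau'|,\qquad\mu_1=\int\beta\,d\pi_1,\qquad\mu_0=\mu_1-\varepsilon\tau+\varepsilon\nu .\tag{3}$$
Since $\pi_1-\varepsilon\tau'\ge0$ and $P_\tau=P_\nu$, both $\mu_0$ and $\mu_1$ are populations, and they have the same law of $O$. Choose $\eta$ so that $\Delta(\mu_0)=0$. Then $\Delta(\mu_1)=\varepsilon$.

### A.4 The Number of Annotations

**Theorem 2 (Panel size).**

*(a) If $k\ge2g$, every population of order at most $g$ has $\Delta_k=\Delta$.*

*(b) If $k<2g$, some population of order at most $g$ has $\Delta>0\ge\Delta_k$. For $g=2$ it is a Dawid–Skene population.*

*(c) Let $c=0$. Consider any Dawid–Skene population with constant features and a confusion matrix with positive entries. If the LLM outputs some label both correctly and incorrectly with positive probability, then $\Delta_3<\Delta$.*

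*Proof.* (a) Apply Lemma 1 to the list at $x$. The resulting safe score has no loss on this list, so $V(P_x)\ge\mathbb E[\varphi\mid X=x]$. Equation (1) gives $\Delta_k\ge\Delta$, and the reverse inequality holds by definition.

(b) Here $\kappa=0$, so every profile uses the list $C^0$. Take $\mu_1$ from (3).

(c) Choose $y\ne f$ such that $(Y,F)=(f,f)$ and $(Y,F)=(y,f)$ both have positive probability. Consider states with $F=f$ and $p=(1-t)C_y+tC_f$, for $t$ in a neighborhood of $[0,1]$. The function $\varphi(t)$ is affine near $0$ and near $1$. Let $T$ be the cubic that matches its values and slopes at these two points.

Suppose that $T\le\varphi$ on $[0,1]$. Then $T''\le0$ at both ends, so $T$ is concave on $[0,1]$ and $\varphi(1)\le\varphi(0)+\varphi'(0)$. This reads $1-C_{ff}\le-C_{fy}$, which is false. Hence $\varphi(t_0)<T(t_0)$ for some $t_0$.

By uniqueness of Hermite interpolation, the map from the weights and positions of two distinct atoms to their moments of orders $0,\dots,3$ has an invertible derivative. We can therefore add a small mass $\varepsilon$ at $t_0$ and adjust the atoms at $0$ and $1$ by $O(\varepsilon)$, keeping these moments fixed. The law of $O$ and the integral of $T$ do not change. The gap changes by $\varepsilon(\varphi-T)(t_0)+O(\varepsilon^2)<0$. ∎

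### A.5 The Number of Items

In this subsection $\mu$ also governs the tags. For $j<J$, let $\rho_j=\rho(x_j,x_{j+1})$ be the radius of block $j$. Put $\rho_J=2$, which bounds the diameter of $\mathcal S$ under (A2).

**Lemma 4 (Blocks).** *For every population, conditionally on the blocks and their centers, the $J$ samples are independent, and sample $j$ is i.i.d. from $\mu(\cdot\mid B_j)$. Moreover,*
$$\Pr\big(\max_j\mu(B_j)>4/J\big)\le Je^{-(n+1)/4}.$$
*Under (A2), almost surely $J^{-1}\sum_j\rho_j^\kappa\le K\big(J^{-\kappa/d}+(1+\log J)/J\big)$.*

*Proof.* We argue by induction on the stage. At stage $j$, the unused training items are conditionally i.i.d. from $\mu$ restricted to the uncovered region. The tags make their ranking atomless. Condition on the item of rank $n+1$ and on the indices of the items before it. These items are then i.i.d. from $B_j$, and the others are independently i.i.d. from the new uncovered region.

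The fraction of uncovered mass taken by $B_j$ is a uniform order statistic. Its law is $\mathrm{Beta}(n+1,(J-j)(n+1))$, independently of the past. The block masses are therefore $\mathrm{Dirichlet}(n+1,\dots,n+1)$. For $J>4$, it follows that $\Pr(\mu(B_j)>4/J)$ is the probability that a $\mathrm{Bin}(J(n+1)-1,4/J)$ variable is at most $n$. Its mean is at least $2(n+1)$, so Chernoff's bound applies. For $J\le4$ the claim is trivial.

Now fix a ball of radius $t$, and let $j<J$ be the first index with $x_j$ in the ball and $\rho_j>2t$. All unused training items in the ball are within $2t$ of $x_j$, so they enter sample $j$. No later center lies in the ball. By (A2), at most $1+t^{-d}\le2t^{-d}$ blocks have $\rho_j>2t$. Thus
$$\frac1J\sum_j(\rho_j/2)^\kappa\le\int_0^1\kappa t^{\kappa-1}\min\{1,2t^{-d}/J\}\,dt .$$
Splitting the integral at $t=J^{-1/d}$ gives the last claim. ∎

**Theorem 3 (Minimax rate).** *Let $k\ge2g$ and $\kappa=2\lfloor k/(2g)\rfloor$.*

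*(a) The Cert-Test is valid. It passes with probability at least $1-\alpha$ at every $\mu\in\mathcal P(d,\delta)$ with*
$$\Delta(\mu)\ge K\big(N^{-1/2}+(\log N/N)^{\kappa/d}+\delta^\kappa\big).$$

*(b) If $\gamma\le\gamma_0$ and $\mathcal X=\ell^2$, then $\varepsilon_N^*\ge K^{-1}\big(N^{-1/2}+N^{-\kappa/d}/\log^2N+\delta^\kappa\big)$.*

*(c) If $\gamma\le\gamma_0$, $d>2\kappa$ is an integer, and $\mathcal X=[0,1]^d$ with the maximum norm, then $\varepsilon_N^*\ge K^{-1}N^{-2\kappa/(2\kappa+d)}$.*

*Proof of (a).* If $J=0$, the test never passes, and $N$ is bounded, so the power claim is vacuous for large $K$. Assume $J\ge1$, so that $Jn\asymp N$. Steps 1–3 hold for every population.

*Step 1: a good event.* Let $M_j$ be the law of the human labels given $B_j$. Let $e_j=\|\hat M_0-M_j\|$, computed in block $j$, and put $e_*=R/(8\mathrm e)$. An empirical law from $n'$ items has mean squared $\ell_1$ error at most $L^k/n'$. Hoeffding's inequality and a union bound over events give
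$$\Pr(e_j>e_*)\le2^{L^k}\exp(-n_0De_*^2/2).$$
Let $\mathcal E$ be the event that $e_j\le e_*$ and $\mu(B_j)\le4/J$ for all $j$. Since $J\le2^D$, we can choose $n_0\ge L^k/e_*^2$ so large that $\Pr(\mathcal E^c)\le\alpha/2$.

Let $\mathcal F$ be generated by the blocks, their centers, and all the $\hat M_0$. On $\mathcal E$, put $s_j=G(M_j)$ if block $j$ uses a map $G$, and $s_j\equiv-1$ otherwise. Each $s_j$ is safe, so
$$\Delta^*:=\sum_j\int_{B_j}\langle s_j,P_\xi\rangle\,d\mu\le\Delta .$$

*Step 2: bias and variance within a block.* Work on $\mathcal E$, in a block that uses a map $G$. This map is bounded on the complex ball of radius $R/2$ about $\hat M_0$. Apply Cauchy's estimate to $G(\hat M_0+\sum_iz_iv_i)$ on the polydisc $|z_i|\le R/(2r\|v_i\|)$. With $r^r/r!\le\mathrm e^r$, it gives
$$\frac1{r!}\big\|G^{(r)}(\hat M_0)[v_1,\dots,v_r]\big\|_\infty\le K\Big(\frac{2\mathrm e}R\Big)^r\prod_i\|v_i\| .\tag{4}$$

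Given $\mathcal F$, the laws $\hat M_1,\dots,\hat M_D$ are independent with mean $M_j$. So $\mathbb E[\hat s_j\mid\mathcal F]$ is the Taylor polynomial of $G$ of degree $D$, evaluated at $M_j$. By (4),
$$\big\|\mathbb E[\hat s_j\mid\mathcal F]-s_j\big\|_\infty\le K\sum_{r>D}4^{-r}\le K/N .$$

The conditional $L^2$ norm of $\|\hat M_i-\hat M_0\|$ is at most $2e_*=R/(4\mathrm e)$ for every $i$. For $i=1$ it is also at most $Kn^{-1/2}+e_j$. By (4) and independence, term $r\ge1$ of $\hat s_j$ has conditional $L^2$ norm at most $K2^{-r}(n^{-1/2}+e_j)$. Summing over $r$,
$$\mathbb E\big[\|\hat s_j-G(\hat M_0)\|_\infty^2\mid\mathcal F\big]\le K(n^{-1}+e_j^2).$$

*Step 3: validity.* Let $\tilde\Delta=\sum_j\int_{B_j}\langle\hat s_j,P_\xi\rangle\,d\mu$. This is the mean of $\hat\Delta$ given the training data. There are at least $N/2$ evaluation items, so on $\mathcal E$,
$$\mathbb E[(\hat\Delta-\tilde\Delta)^2\mid\mathcal F]\le\frac2N\sum_j\mu(B_j)\,\mathbb E[\|\hat s_j\|_\infty^2\mid\mathcal F]\le\frac KN .$$
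The $\hat s_j$ are independent given $\mathcal F$, so on $\mathcal E$ also
$$\mathbb E[(\tilde\Delta-\Delta^*)^2\mid\mathcal F]\le\frac K{N^2}+\frac K{J^2}\sum_j(n^{-1}+e_j^2).$$
Since $\mathbb Ee_j^2\le K/n$, we get $\mathbb E[(\hat\Delta-\Delta^*)^2\mathbf 1_{\mathcal E}]\le K/N$. By Markov's inequality, for a suitable $K_\alpha$,
$$\Pr\big(\mathcal E\text{ and }|\hat\Delta-\Delta^*|\le K_\alpha/\sqrt N\big)\ge1-\alpha .\tag{5}$$
Together with $\Delta^*\le\Delta$, this proves validity.

*Step 4: power.* Let $\mu\in\mathcal P(d,\delta)$, and work on $\mathcal E$. Define
$$\theta_j=\big(\Pr(I=\cdot\mid B_j),\,C(x_j)\big),\qquad\delta_j^\kappa=\mathbb E\big[\|p-C_I(x_j)\|^\kappa\mid B_j\big].$$
By (A1), $\theta_j\in\Theta$. Since $\|p^{\otimes k}-q^{\otimes k}\|\le k\|p-q\|$ for probability vectors, $\|M_j-M(\theta_j)\|\le k\delta_j$.

If $k\delta_j\le e_*$, then $\|\hat M_0-M(\theta_j)\|\le2e_*<R/4$. The block therefore uses a map $G$, and both $M_j$ and $M(\theta_j)$ lie in its ball. Lemma 2 gives
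$$\mathbb E[\varphi-\langle s_j,P_\xi\rangle\mid B_j]\le K\delta_j^\kappa .$$
If $k\delta_j>e_*$, the same bound holds because $s_j$ is bounded. By (A2) and (A3),
$$\Delta-\Delta^*\le K\sum_j\mu(B_j)\delta_j^\kappa\le K\Big(\delta^\kappa+\frac1J\sum_j\rho_j^\kappa\Big).$$
Now apply Lemma 4, noting that $J\asymp N/\log N$ and $(1+\log J)/J\le KN^{-1/2}$. The claim follows from (5). ∎

*Proof of (b).* We bound $\varepsilon_N^*$ by each term separately.

*The term $\delta^\kappa$.* For $\delta>0$, use (3) with $a=\min(\delta,a_0)$. Under $\mu_1$, every $p$ is within $a$ of its type in $C^0$, so $\mu_1\in\mathcal P(d,\delta)$. Its gap is $a^\kappa/K_1$, and every valid test passes there with probability at most $\alpha$.

*The term $N^{-1/2}$.* Compare $\beta^{\eta_0}$ with $\beta^{\eta_0-\zeta/\sqrt N}$. Their gaps are $0$ and $\zeta/\sqrt N$, and their $\chi^2$ divergence is $O(\zeta^2/N)$. For small $\zeta$, the two samples are within total variation distance $1/4$. A valid test then has power at most $1/2<1-\alpha$.

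*The middle term.* By the previous bound, we may assume that $2\kappa<d$ and that $N$ is large. We construct two random populations whose samples are asymptotically indistinguishable.

Let $q=\lceil\log N\rceil$. Markov's polynomial inequality states that $|h'(0)|\le2q^2\max_{[0,1]}|h|$ when $\deg h\le q$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\sigma$ on $[0,1]$ with
$$\|\sigma\|\le2q^2,\qquad\int\lambda^j\,d\sigma=\mathbf 1\{j=1\}\quad(0\le j\le q).$$

Put $J=4N$, $a=(2J)^{-1/d}$ and $\varepsilon=a^\kappa/(2K_1q^2)$. On pairs $(\beta,\lambda)$ of a profile and an intensity, define the nonnegative measures
$$\Pi_1=(1-\varepsilon\|\tau'\|\|\sigma\|)\,\delta_{(\beta^\eta,1)}+\varepsilon|\tau'|\otimes|\sigma|,\qquad\Pi_0=\Pi_1-\varepsilon\,\tau'\otimes\sigma .$$
Let $\mathcal U$ be the uniform law on $N^3$ orthogonal vectors of length $a$ in $\ell^2$.

For $i\in\{0,1\}$, draw *sites* $(\beta,\lambda)$ from a Poisson process of intensity $J\Pi_i$, and give each an independent location $x\sim\mathcal U$. Form the measure $\sum_{\text{sites}}\lambda\,\delta_x\otimes\beta$. For $i=0$, add $J\varepsilon\,\mathcal U\otimes\nu$. Let $\mu_i$ be this measure, normalized.

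*The gaps.* By Lemma 3 and $\int\lambda\,d\sigma=1$, the expected integrals of $\varphi$ against the two unnormalized measures differ by $J\varepsilon$. Choose $\eta$ to make them $J\varepsilon/2$ and $-J\varepsilon/2$. Their standard deviations are $O(\sqrt J)$, which is $o(J\varepsilon)$ because $2\kappa<d$. With probability $1-o(1)$, both total masses lie in $[2N,2J]$, and so $\Delta(\mu_0)<0$ and $\Delta(\mu_1)\ge\varepsilon/8$.

For $i=1$, with probability $1-o(1)$ there are at most $2J=a^{-d}$ sites, at distinct locations. They lie in one ball of radius $a$ and are $\sqrt2a$ apart, while their lists differ by at most $a$. Hence $\mu_1\in\mathcal P(d,0)$.

*The samples.* Draw a Poisson process of items from each unnormalized measure. Group the items by site, and treat each item from the added component as a group of size one. The nonempty groups form a Poisson process, and each group has an independent location from $\mathcal U$. The intensity of groups of size $r\ge1$ under $i=1$, minus that under $i=0$, is
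$$J\varepsilon\Big(\int P_\beta^{\otimes r}\,d\tau'\Big)\int\frac{\mathrm e^{-\lambda}\lambda^r}{r!}\,d\sigma-J\varepsilon P_\nu\mathbf 1\{r=1\}.$$

Expand $\mathrm e^{-\lambda}\lambda^r/r!$ in powers of $\lambda$. The powers up to $q$ contribute $\mathbf 1\{r=1\}$ to the integral against $\sigma$. Since $P_\tau=P_\nu$, this cancels the last term. The remaining terms, summed over $r$, have norm at most
$$J\varepsilon\|\tau'\|\|\sigma\|\sum_{j>q}\frac{2^j}{j!}\le J\sum_{j>q}\frac{2^j}{j!}=o(1).$$
The total variation distance between two Poisson processes is at most the norm of the difference of their intensities, so it is $o(1)$.

With probability $1-o(1)$ at least $N$ items are drawn. Given this event and $\mu_i$, a random choice of $N$ of them is an i.i.d. sample from $\mu_i$. A valid test therefore passes with probability at most $\alpha+o(1)$ on average over $\mu_1$. It follows that $\varepsilon_N^*\ge\varepsilon/8\ge K^{-1}N^{-\kappa/d}/\log^2N$. ∎

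*Proof of (c).* The bound of order $N^{-1/2}$ holds in every feature space, so we may again take $N$ large. Put $J=\lceil K_2N^{2d/(2\kappa+d)}\rceil\ge2N$ and $a=J^{-1/d}$. Let $X$ be uniform on $J$ points of a grid with spacing $a$. Take $\varepsilon=a^\kappa/K_1$ and $\pi_1$ as in (3), and put $\varepsilon'=\varepsilon\|\nu\|$.

For the alternative, each grid point independently receives a profile $\beta\sim\pi_1$. The resulting population is in $\mathcal P(d,0)$. For the null, each point draws $\beta\sim(\pi_1-\varepsilon\tau')/(1-\varepsilon')$ and uses the law $(1-\varepsilon')\beta+\varepsilon\nu$. Choose $\eta$ so that the mean gaps are $\pm\varepsilon/2$. Their fluctuations are $O(J^{-1/2})=o(\varepsilon)$.

Give each point a $\mathrm{Poisson}(2N/J)$ number of items. The two laws of $r$ observations at one point agree for $r\le1$. For $r\ge2$ they differ in norm by at most
$$Kr\varepsilon+\varepsilon\Big\|\int P_\beta^{\otimes r}\,d\tau'\Big\| .$$
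Up to a bounded factor, the contribution of cluster $i$ to the last integral is a divided difference of order $\kappa$ of
$$u\mapsto\big(2P_{\beta'_u}^{\otimes r}-P_{\beta_u}^{\otimes r}\big)/W_i(u),$$
where $W_i$ is the product of $u-v$ over the nodes $v$ outside the cluster. The numerator is polynomial in $u$, and $W_i$ is bounded away from zero on $[b_i,b_i+a]$. The $\kappa$-th derivative is therefore at most $K^r$ in norm, and the two laws differ by at most $K^r\varepsilon$.

Because of the component $\beta^\eta$, every outcome that either law allows has probability at least $K^{-r}$ under the alternative. The $\chi^2$ divergence at one point is thus at most
$$\sum_{r\ge2}\frac{(2N/J)^r}{r!}K^r\varepsilon^2\le K(N/J)^2\varepsilon^2 .$$
The points are independent, and $J$ times this bound is at most $K/K_2$. For large $K_2$, the total variation distance is at most $1/4$.

Passing to $N$ items as in (b), a valid test has average power at most $\alpha+1/4+o(1)<1-\alpha$. Hence $\varepsilon_N^*\ge\varepsilon/4\ge K^{-1}N^{-2\kappa/(2\kappa+d)}$. ∎
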